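# A Short Correctness Proof for Frequent Ordered Tree Discovery by FREQT

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Web pages and XML documents are naturally modeled by labeled ordered trees, and a basic mining task is to find the small trees that occur often in a large one. The algorithm FREQT of Asai, Abe, Kawasoe, Arimura, Sakamoto and Arikawa [1] does this by growing patterns one node at a time. For each pattern it stores only a list of the positions of the rightmost leaf. The main theorem of [1], Theorem 7, says that FREQT finds exactly the frequent patterns, each of them once.

The delicate point is the *Duplicate-Detection* rule. When a list is updated, an entry is discarded if a certain ancestor of it equals the corresponding ancestor of the last entry used. One has to show that this single comparison loses no occurrence and lets no repetition through.

In this paper, we give a short, self-contained proof of the theorem for every data tree and every minimum support. The algorithm is that of [1], including Duplicate-Detection, with one misprinted index range corrected (Section 3).

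The idea is to fix the image of the root and to induct by removing the *last subtree of the root*, instead of the last node. Only one update then has to be examined, and in that update Duplicate-Detection does no more than keep the first entry of the list. One induction shows that the lists are sound, complete and free of repetitions.

### 1.1 Related Works

The closest work is the original proof, which is the only proof we know that covers Duplicate-Detection. It first characterizes the one-node extensions of a matching by a family of binary relations [1, Lemmas 4 and 5]. It then recursively constructs a separate order on the data nodes for every depth, and follows monotonic and noncrossing sequences as the ancestor maps carry them between these orders [1, Lemma 6]. Our proof needs neither the characterization nor the family of orders. It compares only nodes on the same level of the data tree, from left to right.

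Rightmost expansion and the argument of Section 3.1 are due to Asai *et al.* [1]. The technique was found independently by Zaki [6], and by Nakano [5] for the generation of plane trees. Chehreghani and Bruynooghe [2] prove one-node extension results for embedded patterns, using lists that store whole rightmost paths. See [3] for a survey of tree mining.

The principle that a leftmost match leaves the most room for the rest of a pattern is classical. It underlies greedy subsequence matching and the left embeddings of Kilpeläinen and Mannila [4]. Our contribution is the observation that the list updates of FREQT carry out such a recursion, namely identity (1) below.

### 1.2 Organization

Section 2 gives the definitions. Section 3 describes the algorithm, proves the theorem and derives the accompanying cost bounds. Section 4 concludes.

## 2 Preliminaries

### 2.1 Labeled Ordered Trees

All trees are finite, nonempty and rooted. Their nodes carry labels from a finite alphabet $\mathcal L$, and the children of each node are ordered from left to right. We write $|T|$ for the number of nodes of $T$, and $\pi^p(x)$ for the $p$-th parent of a node $x$, with $\pi^0(x)=x$.

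The *rightmost branch* of $T$ starts at the root and follows last children down to the *rightmost leaf*, which is the last node in preorder. Let $d(T)$ be the number of **edges** of this branch.

A *pattern* is a tree taken up to isomorphism. It is a *$k$-pattern* if it has $k$ nodes. Juxtaposition of lists denotes concatenation.

### 2.2 Matching of Trees

Fix a *data tree* $D$. A *matching* of a pattern $T$ is a one-to-one, label-preserving map $\varphi$ from the nodes of $T$ to those of $D$ that sends the children of each node $v$ to children of $\varphi(v)$, in the same order. These children need not be adjacent in $D$.

If $\varphi$ sends the root to $r$, it is a matching *at $r$*, and the image of the rightmost leaf is a *rightmost occurrence of $T$ at $r$*. Let $Occ(T)$ be the set of nodes at which $T$ has a matching.

### 2.3 Problem Statement

For $0<\sigma\le 1$, a pattern $T$ is *$\sigma$-frequent*, or simply *frequent*, if $\#Occ(T)\ge\sigma|D|$.

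> **Frequent Pattern Discovery Problem.** Given $\mathcal L$, $D$ and $\sigma$, list the $\sigma$-frequent patterns.

## 3 The Mining Algorithm

Let $S$ be a pattern with rightmost leaf $v$, let $0\le p\le d(S)$, and let $\ell\in\mathcal L$. The *$(p,\ell)$-expansion* of $S$ is the pattern $T$ obtained by giving $\pi^p(v)$ a new last child with label $\ell$. Thus $d(T)=d(S)-p+1$.

Fig. 1 shows the algorithm. A *run* of a sequence is a maximal segment of equal terms.

> **Algorithm FREQT**
>
> 1. For each 1-pattern $T$, let $RMO(T)$ list the nodes of $D$ with its label, in preorder. Let $\mathcal F_1$ consist of the frequent 1-patterns.
> 2. For $k=2,3,\dots$, as long as $\mathcal F_{k-1}\neq\emptyset$, start with $\mathcal F_k=\emptyset$ and do the following for all $S\in\mathcal F_{k-1}$, $0\le p\le d(S)$ and $\ell\in\mathcal L$:
>    - (a) Form the $(p,\ell)$-expansion $T$ of $S$, and set $RMO(T):=\text{Update-RMO}(RMO(S),p,\ell)$.
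>    - (b) Apply $\pi^{d(T)}$ to the entries of $RMO(T)$. If the resulting sequence has at least $\sigma|D|$ runs, add $T$ to $\mathcal F_k$.
> 3. Output the patterns of $\mathcal F_1,\mathcal F_2,\dots$.
>
> **Procedure Update-RMO$(X,p,\ell)$**
>
> 1. Set $check:=null$.
> 2. For each entry $x$ of $X$ in turn:
>    - If $p=0$, scan the children of $x$ from left to right.
>    - If $p\ge1$ and $\pi^p(x)=check$, skip $x$ (Duplicate-Detection).
>    - Otherwise, if $p\geq 1$, set $check:=\pi^p(x)$ and scan the siblings to the right of $\pi^{p-1}(x)$, from left to right.
> 3. Return the scanned nodes with label $\ell$, in the order of scanning.

**Figure 1.** *The algorithm of [1, Figs. 2, 4 and 5].*

Two details of this transcription need comment. First, Fig. 5 of [1] prints the range of $p$ as $1,\dots,d(S)+1$ in our notation. This is off by one: it would leave a single node with no valid expansion, whereas Fig. 4 and the worked example of [1] need $p=0$. Second, [1] computes the frequency from the list by passing to ancestors, and Step 2(b) makes this count explicit.

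### 3.1 Enumeration of Ordered Trees

**Lemma 1.** *Every pattern $T$ with $|T|\ge2$ is the $(p,\ell)$-expansion of $S$ for exactly one triple $(S,p,\ell)$. If $T$ is frequent, then so is $S$.*

**Proof.** The node added by an expansion becomes the rightmost leaf, so $S$ must be $T$ with that leaf deleted. The parent of the deleted leaf does lie on the rightmost branch of this $S$. Its position determines $p$, and the label of the leaf is $\ell$. Restricting matchings gives $Occ(T)\subseteq Occ(S)$. □

### 3.2 Updating Occurrence Lists

By Lemma 1, a pattern $T$ is built from its root by a unique sequence of expansions, which adds its nodes in preorder. For a list $X$ of nodes of $D$, define $R_T(X)$ as follows: keep the entries of $X$ that have the label of the root of $T$, and then apply Update-RMO with the successive pairs $(p,\ell)$ of that sequence.

Whenever FREQT generates $T$, it computes $RMO(T)=R_T(V)$, where $V$ lists all nodes of $D$ in preorder. We first note that different starting nodes do not interact.

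**Lemma 2.** *Every entry $x$ of $R_T(r)$ satisfies $\pi^{d(T)}(x)=r$. For distinct nodes $r_1,\dots,r_n$,*
$$R_T(r_1\cdots r_n)=R_T(r_1)\cdots R_T(r_n).$$

**Proof.** Both claims are clear if $|T|=1$. Suppose they hold for $S$, and let $T$ be its $(p,\ell)$-expansion. Every node scanned for an entry $x$ is a child of $\pi^p(x)$. Since $d(T)=d(S)-p+1$, the first claim follows.

Since $p\le d(S)$, entries of different blocks $R_S(r_i)$ have different $p$-th parents. Hence the first entry of a block is never skipped, and each block is processed as if it stood alone. □

The next lemma is the core of the proof. All nodes that it compares lie on one level of $D$.

**Lemma 3.** *For every pattern $T$ and node $r$, the list $R_T(r)$ consists of the rightmost occurrences of $T$ at $r$, each once, from left to right.*

**Proof.** We use induction on $|T|$, for all $r$ at once. The case $|T|=1$ is clear. Otherwise, let $A$ be the subtree at the last child of the root of $T$, and let $S$ be $T$ with $A$ removed.

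Call a child $c$ of $r$ *free* if $S$ has a matching at $r$ that uses neither $c$ nor any sibling to the right of $c$. Let $c_1,\dots,c_n$ be the free children, from left to right. A matching of $T$ at $r$ is just such a matching of $S$ together with a matching of $A$ at $c$. So the rightmost occurrences of $T$ at $r$ are those of $A$ at $c_1,\dots,c_n$. The subtrees at the $c_i$ are disjoint and lie from left to right. By the induction hypothesis for $A$, it therefore suffices to prove
$$R_T(r)=R_A(c_1)\cdots R_A(c_n).\tag{1}$$

The computation of $R_T(r)$ first produces $R_S(r)$. It then makes the update that adds the root of $A$, in which $p=d(S)$. By the induction hypothesis for $S$, this update scans exactly $c_1,\dots,c_n$:

- If $R_S(r)$ is empty, then nothing is scanned and no child is free.
- If it is nonempty and $p=0$, then $S$ is a single node and $R_S(r)=r$. All children of $r$ are scanned, and all are free.
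- If it is nonempty and $p\ge1$, then all its entries have $p$-th parent $r$, so all but the first are skipped. For a matching of $S$ with rightmost occurrence $x$, the last child of $r$ that it uses is $\pi^{p-1}(x)$. This child is farthest left when $x$ is the first entry. The siblings scanned for that entry are thus exactly the free children.

The update keeps those $c_i$ that have the label of the root of $A$. This is the first step in computing $R_A(c_1\cdots c_n)$. The remaining updates add the other nodes of $A$. Their pairs $(p,\ell)$ are the same in $T$ as in $A$, because $p$ is measured upward from the node added last. Hence $R_T(r)=R_A(c_1\cdots c_n)$, and Lemma 2 gives (1). □

### 3.3 Analysis of the Algorithm

**Theorem 4** (Theorem 7 of [1]). *For every finite alphabet $\mathcal L$, data tree $D$ on $\mathcal L$ and $0<\sigma\le1$, the algorithm FREQT of Fig. 1 terminates and outputs exactly the $\sigma$-frequent patterns. No pattern is generated twice, and each computed list $RMO(T)$ consists of the rightmost occurrences of $T$, each once.*

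**Proof.** By Lemma 2, $RMO(T)$ is the concatenation of the blocks $R_T(r)$ over all nodes $r$, and $\pi^{d(T)}$ has the constant value $r$ on the block of $r$. In particular, the blocks are disjoint. Lemma 3 now gives the assertion about $RMO(T)$. It also shows that the block of $r$ is nonempty exactly when $r\in Occ(T)$. Step 2(b) therefore counts $\#Occ(T)$ runs, and accepts $T$ exactly when it is frequent.

By Lemma 1 and induction on $k$, every $k$-pattern is generated at most once, and every frequent one is generated. So $\mathcal F_k$ is the set of frequent $k$-patterns, and if it is empty then no larger pattern is frequent. The algorithm stops because a pattern with more than $|D|$ nodes has no matching. □

The cost bounds stated after the theorem in [1] also follow. We use the following parameters:

- $k$ is the largest size of a frequent pattern, or $0$ if there is none.
- $b\ge1$ bounds the number of children of a node of $D$, and $L=\#\mathcal L$.
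- $N$ is the total number of rightmost occurrences, summed over the frequent patterns.
- $M$ is the total size of the frequent patterns that are *maximal with respect to expansion*, that is, have no frequent expansion.

Trees are stored with parent, first-child and next-sibling pointers, and labels are the integers $1,\dots,L$.

**Corollary 5.** *After a first pass that takes $O(|D|+L)$ time, FREQT takes $O(k^2bLN)$ time and generates at most $kLM$ further patterns.*

**Proof.** A frequent pattern $S$ has at most $kL$ expansions. For each of them, an entry of $RMO(S)$ costs $O(k+b)$ in Update-RMO. It yields at most $b$ new entries, each costing $O(k)$ in Step 2(b). Writing down the expansion costs $O(k)$, which can be charged to an entry since $RMO(S)$ is nonempty. By Theorem 4, the lists of the frequent patterns have $N$ entries in total. This gives the time bound.

Expanding a frequent pattern for as long as it can be kept frequent leads to a maximal pattern $T$. The original pattern is one of the $|T|$ preorder prefixes of $T$. Hence there are at most $M$ frequent patterns, and at most $kLM$ expansions of them. □

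### 3.4 An Example

Let $D$ have nodes $1,\dots,7$, numbered in preorder. Node $1$ has children $2,6,7$, and node $2$ has children $3,4,5$. Nodes $1$ and $2$ have label $\mathsf a$, and the others have label $\mathsf b$. Let $T$ be a root $\mathsf a$ with two children $\mathsf b$. In Lemma 3, $S$ is then a root $\mathsf a$ with one child $\mathsf b$, and $A$ is a single node $\mathsf b$.

We have $RMO(S)=R_S(1)\,R_S(2)=(6,7)(3,4,5)$. The whole list is not in preorder, which illustrates why [1] introduces auxiliary orders. Each block, however, runs from left to right.

The $(1,\mathsf b)$-update uses only the first entries $6$ and $3$ of the two blocks. It scans the free child $7$ of node $1$ and the free children $4,5$ of node $2$, so $RMO(T)=(7)(4,5)$. The parents $1,2,2$ of these entries form two runs, and $\#Occ(T)=2$.

## 4 Conclusion

We proved the correctness of FREQT from two facts about its lists. They split into independent blocks, one for each image of the root, and each block obeys the recursion (1). Seen in this way, Duplicate-Detection is the greedy choice of a leftmost match, and the left-to-right order of the data tree suffices to justify it.

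## Bibliography

[1] T. Asai, K. Abe, S. Kawasoe, H. Arimura, H. Sakamoto, S. Arikawa, *Efficient Substructure Discovery from Large Semi-structured Data*, In Proc. Second SIAM International Conference on Data Mining (SDM'02), 2002, pp. 158–174.

[2] M. Haghir Chehreghani, M. Bruynooghe, *Mining Rooted Ordered Trees under Subtree Homeomorphism*, arXiv:1412.1470, 2014.

[3] Y. Chi, R. R. Muntz, S. Nijssen, J. N. Kok, *Frequent Subtree Mining: An Overview*, Fundamenta Informaticae, 66(1–2), 2005, pp. 161–198.

[4] P. Kilpeläinen, H. Mannila, *Ordered and Unordered Tree Inclusion*, SIAM Journal on Computing, 24(2), 1995, pp. 340–356.

[5] S. Nakano, *Efficient Generation of Plane Trees*, Information Processing Letters, 84(3), 2002, pp. 167–172.

[6] M. J. Zaki, *Efficiently Mining Frequent Trees in a Forest*, In Proc. KDD 2002, ACM, 2002, pp. 71–80.
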